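# Intersecting Well-Conditioned Polytopes with Linear Minimization Oracles: Lower Bounds and Exact Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of linear minimization calls needed to intersect $k$ polytopes in $\mathbb R^n$, each of diameter at most $1$ and pyramidal width at least $1/\kappa$, in arbitrary relative position. Iommazzo et al. state a linear rate for away-step Frank-Wolfe in these parameters alone. Two squares in the plane show that this rate fails. For $\kappa\ge 10^5n$, we prove that every randomized algorithm needs $\Omega(kn\log\kappa)$ calls to decide whether the intersection is empty. This bound is tight for two full-dimensional simplicial polytopes and in every fixed dimension, and tight up to a factor $n^{O(1)}\log\kappa$ in general. The matching algorithms return an exact common point for arbitrary real data. Only oracle calls are counted.

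## 1 Introduction

Frank-Wolfe (FW) methods access a polytope through a linear minimization oracle (LMO). Their linear rates depend on a condition number of the polytope, such as the pyramidal width [LJ15, PR19] or the vertex-facet distance [BS17]. Iommazzo, Martínez-Rubio, Criado, Wirth and Pokutta [IMC+25] computed both numbers for Cartesian products. Their main application is the problem

$$\text{find } x\in P_1\cap\dots\cap P_k\subseteq\mathbb R^n,\ \text{ or report that the intersection is empty.}\tag{P}$$

They run away-step Frank-Wolfe (AFW) over $P_1\times\dots\times P_k$ on

$$f(x)=\frac1{2k}\sum_{i<j}\|x^i-x^j\|^2 .\tag{1}$$

Suppose every $P_i$ has diameter at most $1$ and pyramidal width at least $1/\kappa$. Their Propositions 4.8 and 5.1 then state that AFW minimizes $f$ to accuracy $\varepsilon$ in $O(k^2\kappa^2\log(k/\varepsilon))$ iterations, each making $k$ LMO calls.

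This bound ignores how the polytopes sit relative to one another, although even two cubes can meet at an arbitrarily small angle. We ask what the individual condition numbers really guarantee.

Standard tools do not settle the question. A cutting-plane method quickly finds a point close to every $P_i$, but that point may be far from the intersection, and the intersection may be empty. Rounding it requires a bound on the encoding length or on a joint condition number, and $\kappa$ provides neither. Listing all vertices can take exponentially many calls.

We show that the stated rate is false for AFW. For other algorithms, however, the individual condition numbers give much more than was claimed: an exact solution, at a cost polylogarithmic in $\kappa$.

**Contributions**

- For every $T$ there is a placement of two squares, of fixed side lengths, on which AFW still has $f\ge 1/(400T)$ after $T$ steps (Theorem 4.1).
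- For $\kappa\ge10^5n$, every randomized algorithm for (P) needs $\Omega(kn\log\kappa)$ calls, even on simplicial polytopes (Theorem 4.2).
- This lower bound is attained up to a constant for two full-dimensional simplicial polytopes (Theorem 5.1) and in every fixed dimension. In general, $k\,n^{O(1)}\log^2\kappa$ expected calls suffice (Theorem 5.3). The main tool is an exact minimization theorem for polytopes with real vertices (Theorem 5.2).
- If the width is controlled only at the vertices, deterministic algorithms need $2^{n-2}$ calls (Proposition 4.3).

Our algorithms are not computationally efficient. Their role is to show how far the lower bound can be raised.

## 2 Other related work

**Polytope condition numbers.** The pyramidal width equals the facial distance [PR19] and is at most the vertex-facet distance [RS22, Proposition 2.22]. Further calculus rules appear in [PW26]. On each fixed instance of (1), AFW converges linearly with a rate involving a Hoffman constant [BS17, LJ15]. Our example is consistent with those results.

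**Convex feasibility with linear oracles.** Braun, Pokutta and Weismantel [BPW22] solve (P) exactly for $k=2$. Their bound depends on the least distance between disjoint convex hulls of vertex subsets, which can be very small even for lattice polytopes [DOPP24]. Their revised introduction also announces a linear rate with constants depending on the two polytopes separately. Theorem 4.1 limits any such statement about AFW on (1). Logarithmic dependence on the accuracy for approximate minimization is obtained in [HWP26].

**Exact solutions in oracle models.** Classical results assume rational data [GLS88, FT87]. The closest work is that of Dadush, Végh and Zambelli [DVZ22], who solve real linear programs with $O(n^2\log(n/\delta))$ separation calls. Their $\delta$ measures how close linearly independent constraint vectors come to being dependent. For (P) it depends on the relative position. Even for one polytope it is not controlled by $\kappa$, as a slightly perturbed cross-polytope shows. To our knowledge, no polynomial bound in terms of the individual widths had been proved.

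**Techniques.** Our lower bound uses string guessing in the style of [NY83, BGP17]. Proposition 4.3 adapts the kind of adversary behind [DVZ22, Proposition 1.1]. The algorithms use centroids of inflated regions [GGK+21], centerpoints of finite candidate sets [MT94, BO17], and Clarkson's principle that a round should make progress on an element of a fixed optimal basis [Cla95]. The new ingredient is the measure of that progress, described in Section 5.

## 3 Notation and Preliminaries

Norms are Euclidean and $B$ is the closed unit ball. A polytope $P$ has at least two vertices, and $\mathcal V_P$ is its vertex set. It is *simplicial* if all its facets are simplices. Its pyramidal width and vertex-facet distance are

$$\delta_P=\min_{F\text{ proper face}}\operatorname{dist}\big(F,\operatorname{conv}(\mathcal V_P\setminus F)\big),\qquad \mathsf{vf}_P=\min_{F\text{ facet}}\operatorname{dist}\big(\operatorname{aff}F,\mathcal V_P\setminus F\big).$$

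We use the inequality $\mathsf{vf}_P\ge\delta_P$, and the formula $\mathsf{vf}_{P_1\times\dots\times P_k}=\min_i\mathsf{vf}_{P_i}$ from [IMC+25, Proposition 4.7].

**Definition 3.1 (Conditioning).** For $\kappa\ge2$, a polytope is *$\kappa$-conditioned* if its diameter is at most $1$ and $\mathsf{vf}_P\ge1/\kappa$.

Our upper bounds assume only this. The instances in Theorem 4.2 satisfy the stronger condition $\delta_P\ge1/\kappa$.

**Definition 3.2 (Oracle model).** Given $y$, the LMO of $P$ returns a vertex minimizing $\langle y,\cdot\rangle$, with ties broken arbitrarily. An algorithm knows $n,k,\kappa$ and works with exact real numbers. Its cost is the total number of calls to the individual LMOs. All other computation is free.

The approximate problem of [IMC+25] asks for a point within $\varepsilon$ of the intersection, or the conclusion that none exists. For every $\varepsilon$ this decides emptiness, so our lower bounds apply to it.

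## 4 Lower Bounds for Polytope Intersection

All proofs are in Appendix A. We start with AFW, as given in [IMC+25, Algorithm 1].

**Theorem 4.1 (Two squares).** *For every integer $T\ge1$ there are squares $P_1,P_2\subset\mathbb R^2$, of side lengths $8$ and $4$ and meeting in exactly one point, and a starting vertex with the following property. For all $t\le T$, AFW on (1), with short steps or exact line search, satisfies*

$$f(x_t)\ge\frac1{400T}\qquad\text{and}\qquad \operatorname{dist}(x_t^i,P_1\cap P_2)\ge2\quad(i=1,2).$$

The diameters and widths here are absolute constants, so [IMC+25, Proposition 4.8] would give $f(x_T)\le e^{-\Omega(T)}$.

The gap in that argument is the step from the Polyak-Łojasiewicz inequality $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$ to quadratic growth. This implication holds for unconstrained minimization but fails over a polytope. In our example the inequality holds with $\mu=1$, while the growth constant on $P_1\times P_2$ is $O(1/T)$. The product formulas of [IMC+25] are unaffected. Their Proposition 4.8 remains valid if $\mu$ is read as the growth constant on the product.

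The next bound applies to every algorithm.

**Theorem 4.2 (Oracle lower bound).** *Let $n,k\ge2$ and $\kappa\ge10^5n$. Consider families of $k$ full-dimensional simplicial polytopes in $\mathbb R^n$, each of diameter at most $1$ and pyramidal width at least $1/\kappa$. Any randomized algorithm that decides emptiness with probability at least $2/3$ on every such family makes $\Omega(kn\log\kappa)$ calls in expectation on one of them.*

The construction hides $\Theta(kn)$ strings of $\Theta(\log\kappa)$ bits in as many polygons. A call reveals at most two bits on average, and the algorithm must read a constant fraction of the strings to the end.

For strongly convex objectives, the width in the FW rate can be localized to the optimal face [PR19]. For deterministic algorithms for (P), this localization has an exponential cost.

**Proposition 4.3 (Local widths do not suffice).** *For $n\ge3$, every deterministic algorithm needs $2^{n-2}$ calls in the worst case to decide whether $P_1\cap P_2$ is empty, even under all of the following promises:*

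- *$P_2$ is a known unit cube, and $P_1$ has diameter at most $\sqrt{n+2}$.*
- *Every vertex of $P_1$ is at distance at least $1/\sqrt n$ from the convex hull of the others.*
- *The intersection is empty or is a common vertex.*

## 5 How Close the Lower Bound Is to Optimal

**Theorem 5.1 (Two polytopes).** *Let $P_1,P_2\subset\mathbb R^n$ be full-dimensional and $\kappa$-conditioned, with at most $M$ vertices on each facet. A deterministic algorithm solves (P) exactly with $O(M+n\log(n\kappa))$ calls.*

Simplicial polytopes have $M=n$. For two of them and $\kappa\ge10^5n$, the complexity is therefore $\Theta(n\log\kappa)$.

In general a facet can have exponentially many vertices, each carrying unknown real numbers. The following theorem handles this case.

**Theorem 5.2 (Exact minimization).** *Let $P\subset\mathbb R^d$ be $\kappa$-conditioned. Let $h$ be a known function that is the sum of a finite convex function and the indicator function of an affine subspace. Suppose a point $x_0\in P$ with $h(x_0)<\infty$ is given. A deterministic algorithm finds an exact minimizer of $h$ over $P$ with*

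$$\min\left\{O\big(d^9\log^2(d\kappa)\big),\ 2^{O(d^2)}\log\kappa\right\}\quad\text{LMO calls.}$$

No smoothness or growth assumption is made on $h$.

The proof fixes $d+1$ vertices whose convex hull contains a minimizer. The algorithm need not find them. It collects hyperplanes that cut out faces of $P$, and each unknown vertex lies in a smallest flat of the resulting arrangement. A round that fails to produce a minimizer lowers the dimension of one of these $d+1$ flats. There are exponentially many flats, but a single descending chain of faces handles all of them at once.

**Theorem 5.3 (Many polytopes).** *For $k$ $\kappa$-conditioned polytopes in $\mathbb R^n$, a randomized algorithm always solves (P) exactly. Its expected number of calls is at most*

$$\min\left\{k\,n^{O(1)}\log^2\kappa,\ \ C_n\,k\log\kappa\right\},$$

*where $C_n$ depends only on $n$.*

Together with Theorem 4.2, this gives complexity $\Theta(k\log\kappa)$ for each fixed $n\ge2$, whenever $k\ge2$ and $\kappa\ge10^5n$.

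## 6 Conclusion

The widths of the individual polytopes do not give AFW a linear rate for (P). They do determine the oracle complexity of solving (P) exactly, up to the factors stated above. We do not know whether $O(kn\log\kappa)$ calls always suffice.

An efficient version of Theorem 5.3 faces a familiar obstacle. The system $Ax=0$, $x\ge0$, $\sum_jx_j=1$ describes the intersection of the standard simplex with a cube in $\ker A$, and both are polynomially conditioned after scaling. A version using polynomially many arithmetic operations would solve such systems in time polynomial in their dimensions alone.

## References

- [BGP17] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
- [BO17] A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.*, 2017.
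- [BPW22] G. Braun, S. Pokutta, R. Weismantel. Alternating linear minimization. arXiv:2212.02933.
- [BS17] A. Beck, S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Math. Program.*, 2017.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- [DOPP24] A. Deza, S. Onn, S. Pokutta, L. Pournin. Kissing polytopes. arXiv:2305.18597.
- [DVZ22] D. Dadush, L. Végh, G. Zambelli. On finding exact solutions of linear programs in the oracle model. SODA 2022; arXiv:2606.11820.
- [FT87] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.
- [GGK+21] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS 2021.
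- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- [GW96] B. Gärtner, E. Welzl. Linear programming: randomization and abstract frameworks. STACS 1996.
- [HWP26] J. Halbey, K. Welzel, S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
- [IMC+25] G. Iommazzo, D. Martínez-Rubio, F. Criado, E. Wirth, S. Pokutta. Linear convergence of the Frank-Wolfe algorithm over product polytopes. arXiv:2505.11259.
- [LJ15] S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. NeurIPS 2015.
- [MT94] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
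- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [PR19] J. Peña, D. Rodríguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. *Math. Oper. Res.*, 2019.
- [PW26] J. Peña, E. Wirth. Calculus of the facial distance. arXiv:2608.28971.
- [RS22] L. Rademacher, C. Shu. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.

## A Proofs

### A.1 Two squares

**Proof of Theorem 4.1.** Put $\theta=1/(20\sqrt T)$ and $P_1=[-2,6]\times[-8,0]$. Let $P_2$ be $[0,4]^2$ rotated counterclockwise by $\theta$ about the origin. Every $w\in P_2$ has second coordinate at least $\|w\|\sin\theta$, so $P_1\cap P_2=\{0\}$.

Let $b=(4\cos\theta,4\sin\theta)$, start at $x_0=((6,0),b)$, and write $z_t=x_t^1-x_t^2$. Then $f(x_t)=\|z_t\|^2/4$ and $\nabla f(x_t)=(z_t,-z_t)/2$.

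*First phase.* Suppose $x_t^2=b$ and $z_t=(a,-4\sin\theta)$ with $a\ge\sin\theta$, as holds initially. Since $a\cos\theta>4\sin^2\theta$, the unique FW vertex is $((-2,0),b)$. The active set contains only this vertex and $x_0$. Either kind of step therefore moves $x^1$ left along the top edge of $P_1$ and fixes $x^2$. Line search sets $a=0$, and a short step halves $a$. The phase ends with $0\le a<\sin\theta$, and so with $\|z_t\|\le5\theta$.

*Second phase.* Since $f$ never increases, $\|z_t\|\le5\theta\le1/4$ from now on. Every step has direction $\pm(x_t-(v,w))$ for vertices $v$ of $P_1$ and $w$ of $P_2$. We have $\|v-w\|\ge2-6\theta$, so $\|z_t-(v-w)\|\ge1$. Also $\|x_t^2-w\|\le6$. Hence

$$\|x_{t+1}^2-x_t^2\|\le6\|z_{t+1}-z_t\|.$$

Neither step rule passes the minimizer of $f$ on the line, so

$$\|z_{t+1}-z_t\|^2\le\|z_t\|^2-\|z_{t+1}\|^2 .$$

Summing and applying Cauchy-Schwarz gives $\|x_t^2-b\|\le6\sqrt T\cdot5\theta=3/2$ for $t\le T$.

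In both phases, then, $\|x_t^2\|\ge5/2$ and $\|x_t^1\|\ge2$. Comparing second coordinates gives $f(x_t)\ge\frac14(\frac52\sin\theta)^2\ge\theta^2=1/(400T)$. ∎

### A.2 The oracle lower bound

Fix $m\ge1$. Assign an interval $I_\nu=[\alpha_\nu,\beta_\nu]$ to each binary string $\nu$ of length at most $m$, as follows. The empty string gets $[-1,1]$. The intervals $I_{\nu0}$ and $I_{\nu1}$ are the second and fourth fifths of $I_\nu$. Define points of *depth* $|\nu|$ by

$$p_\nu^+=5^{-|\nu|}(1,\beta_\nu),\qquad p_\nu^-=-5^{-|\nu|}(1,\alpha_\nu).$$

Call $o=(0,0)$ the *tip*, and give it depth $m+1$. Put $c=(0,3/5)$. For $\omega\in\{0,1\}^m$, let $G_\omega$ be the convex hull of the points $p_\nu^\pm$ over all prefixes $\nu$ of $\omega$, with or without the tip.

**Lemma A.1.**

1. *All these points, including the tip when present, are vertices of $G_\omega$.*
2. *$G_\omega$ contains the disc of radius $1/5$ about $c$.*
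3. *If $\langle a,x-c\rangle\le1$ defines an edge, every vertex $v$ off that edge has $\langle a,v-c\rangle\le1-625^{-m}/4$.*
4. *For $|\nu|<m$, the hull of the four points $p^\pm_{\nu0},p^\pm_{\nu1}$ contains the tip and the points $p^\pm_{\nu'}$ of all longer strings $\nu'$ that extend $\nu0$ or $\nu1$.*

**Proof.** (1) Index the prefixes of $\omega$ by length. The segment from $p_{j+1}^+$ to $p_j^+$ has slope $\sigma_j=\beta_j+(\beta_j-\beta_{j+1})/4$. Since $|I_j|\le\beta_{j-1}-\beta_j$ and $0<\beta_j-\beta_{j+1}<|I_j|$, we get $\beta_j<\sigma_j$, and $\sigma_j<\beta_{j-1}$ for $j\ge1$. The segment from $o$ to $p_m^+$ has slope $\beta_m$. So the slopes increase strictly to the right of $o$. The left side is symmetric, and the slope at $o$ jumps from $\alpha_m$ to $\beta_m$.

(2) The points of depths $0$ and $1$ span a set containing $[-1/5,1/5]\times[3/25,1]$.

(3) The slack $1-\langle a,v-c\rangle$ is the ratio of the areas of two triangles on the edge, with apexes $v$ and $c$. All the points lie in $[-1,1]^2\cap25^{-m}\mathbb Z^2$. Thus both areas lie between $625^{-m}/2$ and $2$.

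(4) Apply the linear map that multiplies the first coordinate by $5^{|\nu|+1}$ and sends the slopes in $I_\nu$ increasingly onto $[-5,5]$. The four points become the corners of $[-1,1]\times[-1,3]$. The deeper points land in $[-1/5,1/5]\times[-3/5,3/5]$. ∎

The *free sum* of sets lying in mutually orthogonal subspaces is the convex hull of their union. We write $\gamma_P(x)=\min\{\lambda\ge0:x\in\lambda P\}$ for the gauge of $P$.

**Lemma A.2.** *Let $P\subset\mathbb R^n$ be a full-dimensional free sum of polygons and segments $G_j$, each containing the ball of radius $R$ about $0$ in its subspace. Suppose each facet inequality $\langle a,x\rangle\le1$ of each $G_j$ has slack at least $\zeta\in(0,1]$ at the vertices off that facet. Then $P$ is simplicial, $\gamma_P$ is $(\sqrt n/R)$-Lipschitz, and $\delta_P\ge\zeta R/(2\sqrt n)$.*

**Proof.** The gauge of $P$ is the sum of the gauges of the components. This gives the Lipschitz bound. It also shows that each facet of $P$ consists of one facet from each $G_j$, and so has $n$ vertices.

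Let $F$ be a proper face of $P$, and choose $a_j$ as follows:

- If $F\cap G_j$ is a facet of $G_j$, take its normal, scaled as in the statement.
- If $F\cap G_j$ is a vertex of a polygon, take the average of the two adjacent normals.
- If $F\cap G_j$ is empty, take $0$.

The functional $\langle\sum_ja_j,\cdot\rangle$ equals $1$ on $F$ and is at most $1-\zeta/2$ at every other vertex. Its norm is at most $\sqrt n/R$. ∎

**Proof of Theorem 4.2.** Put $b=\lfloor n/2\rfloor$ and $m=\lfloor\log_{625}(\kappa/(120\sqrt n))\rfloor$. The assumption on $\kappa$ gives $m\ge1$ and $m=\Omega(\log\kappa)$.

*The instances.* For $i<k$, let $P_i$ be the free sum of $b$ polygons $G_\omega-c$ in orthogonal coordinate planes, together with $[-e_n,e_n]$ if $n$ is odd. There are $J=(k-1)b$ polygons in all, and their strings are independent and uniform.

Let $z$ have component $-c/b$ in each plane, and last coordinate $0$ if $n$ is odd. Then $\gamma_{P_i}(z)=1$ if all tips of $P_i$ are present, and $\gamma_{P_i}(z)>1$ otherwise. With $u_1,\dots,u_{n-1}$ an orthonormal basis of $z^\perp$, set

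$$P_k=\operatorname{conv}\{z,\ 3z,\ 2z\pm u_j/(5\sqrt n)\}.$$

A point of $P_k$ has the form $x=(2+\alpha)z+u$ with $5\sqrt n\|u\|\le1-|\alpha|$. By Lemma A.2,

$$\gamma_{P_i}(x)\ge(2+\alpha)\gamma_{P_i}(z)-(1-|\alpha|)\ge\gamma_{P_i}(z).$$

So the $k$ polytopes intersect exactly when all $J$ tips are present.

Lemmas A.1 and A.2 give $\delta_{P_i}\ge625^{-m}/(40\sqrt n)$ for $i<k$. The polytope $P_k$ is a translated free sum of segments, so $\delta_{P_k}\ge1/(10n)$. All diameters are at most $3$. After scaling by $1/3$, the instance belongs to the required class.

Fix an ordering of all possible vertices by increasing depth, with $\pm e_n$ first. Each LMO breaks ties by this ordering.

*A call reveals at most two bits on average.* Run the algorithm with all tips present, and sample the strings lazily. Suppose a polygon has revealed prefix $\nu$. Its *known* points are those of the prefixes of $\nu$, together with the tip if $|\nu|=m$. If $|\nu|<m$, its *frontier* points are $p^\pm_{\nu0}$ and $p^\pm_{\nu1}$. The points $\pm e_n$, when used, count as known.

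To answer a query to $P_i$ with $i<k$, take the best known or frontier point of $P_i$, ranking first by value and then by the ordering. By Lemma A.1(4), every vertex that is neither known nor frontier ranks below some frontier point. So if the selected point is a vertex of $P_i$, it is the correct answer.

If the selected point is known, return it. Otherwise reveal the next bit of its polygon. With probability $1/2$ the point becomes known and is returned. If it does not, repeat the selection.

Each revealed bit thus ends the current call with conditional probability $1/2$. If $Q$ is the expected number of calls, at most $2Q$ bits are revealed in expectation. A tip is returned only after all $m$ bits of its polygon are revealed. The expected number of distinct tips returned is therefore at most $2Q/m$.

*Conclusion.* Delete one uniformly random tip, keeping the same strings and the same random choices of the algorithm. The intersection becomes empty. The run changes only if the deleted tip was returned, which has probability at most $2Q/(mJ)$. Correctness requires the two outputs to differ with probability at least $1/3$. Hence $Q\ge mJ/6=\Omega(kn\log\kappa)$. ∎

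### A.3 Local widths

**Proof of Proposition 4.3.** Take $P_2=[0,1]^{n-2}\times[-1,0]^2$ and

$$P_1=\operatorname{conv}\{(u,p_u):u\in\{0,1\}^{n-2}\},\qquad p_u\in\mathbb R^2,\quad\|p_u\|\le1.$$

The diameter bound is immediate. The bound on vertex distances follows by projecting onto the first $n-2$ coordinates.

An adversary assigns the points $p_u$ one at a time. It maintains a radius $\epsilon$, initially $1$, that bounds the norms of all future points. It also keeps nonempty the open cone

$$C=\{y'\in\mathbb R^2_{>0}:\langle y',p_u\rangle>0\text{ for all assigned }u\}.$$

Given a query $(w,y)$, it chooses an unassigned $u$ minimizing $\langle w,u\rangle$. If $y\ne0$, it picks $y'\in C$ not parallel to $y$, and a point $p_u\in\epsilon B$ with $\langle y',p_u\rangle>0>\langle y,p_u\rangle$. It then lowers $\epsilon$ to $|\langle y,p_u\rangle|/\|y\|$. If $y=0$, it does the same with any nonzero vector in place of $y$.

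The answer is the best assigned vertex. No vertex assigned later can beat $(u,p_u)$ on this query, so the answer stays valid.

After fewer than $2^{n-2}$ calls, some $u^*$ is unassigned. Pick a unit vector $y'\in C$ and set all remaining points to $\epsilon y'$. Then $\langle(0,y'),\cdot\rangle$ is positive on $P_1$ and nonpositive on $P_2$, so the polytopes are disjoint. Changing only $p_{u^*}$ to $0$ is also consistent with every answer, and gives $P_1\cap P_2=\{(u^*,0)\}$. ∎

### A.4 Cutting planes and two polytopes

For a polytope $F$ and a vector $y$ parallel to it, define the *excess*

$$e_y(v)=\langle y,v\rangle-\min_{x\in F}\langle y,x\rangle .$$

The following lemma is close to an argument in [BS17].

**Lemma A.3.** *Let $F$ be $\kappa$-conditioned, of dimension at most $d$, and let $y\ne0$ be parallel to $F$. The vertices with $e_y(v)<\|y\|/(\kappa d)$ lie in a common facet. In particular, $F$ has width at least $1/(\kappa d)$ in every direction parallel to it.*

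**Proof.** By Carathéodory's theorem, $y=\sum_i\lambda_ia_i$ with $\lambda_i\ge0$, where the $a_i$ are unit inner normals of at most $d$ facets through a minimizing vertex. Some $\lambda_i$ is at least $\|y\|/d$. Every vertex off that facet has excess at least $\lambda_i/\kappa$. ∎

**Lemma A.4.** *Let $0<\eta<1$. There is a rule that chooses a vector $y(C)\in C$ from each nonempty convex cone $C\subset\mathbb R^q\setminus\{0\}$, with the following property. Let $C_1\supseteq C_2\supseteq\cdots$ be such cones, and let $z_t$ satisfy*

$$\|z_t\|\le4,\qquad\langle y(C_t),z_t\rangle\le0,\qquad\langle\cdot,z_t\rangle\ge0\text{ on }C_{t+1}.$$

*Call step $t$* thin *if $|\langle y,z_t\rangle|\le\eta\|y\|$ for all $y\in C_t$. Then only $O(q\log(2q/\eta))$ steps are not thin.*

**Proof.** Put $\xi=\eta/(120q)$ and $K_t=\overline{C_t\cap B}+\xi B$. Let $c_t$ be the centroid of $K_t$, and choose $y(C_t)\in C_t\cap B$ within $2\xi$ of it. Then $\langle c_t,z_t\rangle\le8\xi$, while $\langle\cdot,z_t\rangle\ge-4\xi$ on $K_{t+1}$. Thus

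$$K_{t+1}\subseteq K_t\cap\{y:\langle y-c_t,z_t\rangle\ge-12\xi\}.$$

By Grünbaum's inequality [Grü60], the halfspace $\langle y-c_t,z_t\rangle\ge0$ contains at most a fraction $1-1/e$ of the volume of $K_t$.

Suppose step $t$ is not thin. Since $0\in K_t$, the range of $\langle\cdot,z_t\rangle$ on $K_t$ has length greater than $\eta$. A convex body contains the two cones joining any section to its extreme points in the normal direction. So under the uniform distribution on $K_t$, this functional has density at most $q/\eta$. The additional slab therefore holds at most a fraction $12\xi q/\eta=1/10$ of the volume.

Each such step multiplies the volume by less than $3/4$. The volume always lies between those of $\xi B$ and $2B$. ∎

**Proof of Theorem 5.1.** Obtain one vertex of each polytope. If they are more than $2$ apart, the polytopes are disjoint. Otherwise $P_1-P_2\subseteq4B$.

Let $S_1,S_2$ be the sets of vertices found so far, and put

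$$C_t=\{y:\langle y,v-w\rangle>0\text{ for all }v\in S_1,\ w\in S_2\}.$$

If $C_t$ is empty, the two convex hulls meet, and we output a common point. Otherwise take $y_t=y(C_t)$ from Lemma A.4 with $\eta=1/(3\kappa n)$. Query $P_1$ with $y_t$ and $P_2$ with $-y_t$, obtaining $v_t$ and $w_t$, and set $z_t=v_t-w_t$. If $\langle y_t,z_t\rangle>0$, the polytopes are disjoint. If not, at least one of $v_t,w_t$ is new.

It remains to count the thin steps. Let $t^*$ be one of them and put $y=y_{t^*}$. For every thin $t\le t^*$ we have $y\in C_t$. With excesses taken in $P_1$ and $P_2$ respectively,

$$e_y(v_t)+e_{-y}(w_t)=\langle y,z_t-z_{t^*}\rangle\le2\eta\|y\|<\frac{\|y\|}{\kappa n}.$$

By Lemma A.3, all these $v_t$ lie in one facet of $P_1$, and all these $w_t$ lie in one facet of $P_2$. Each step finds a new vertex, so at most $2M$ steps are thin. ∎

### A.5 Finding facets exactly

We now work in the setting of Theorem 5.2. The affine hull of $P$ can be found with $O(d)$ calls. To do so, repeatedly query $\pm u$ for a vector $u$ orthogonal to the hull of the known vertices and to the normals of the known equations. Each pair of calls gives a new affinely independent vertex or a new equation. We may therefore assume that $P$ is full-dimensional and that $x_0=0$, so $P\subseteq B$.

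Every face $F$ of positive dimension is $\kappa$-conditioned. Indeed, each facet $F'$ of $F$ equals $F\cap G$ for a facet $G$ of $P$, and $\operatorname{aff}F'\subseteq\operatorname{aff}G$.

If the unit inner normal $a$ of $F'$ in $\operatorname{aff}F$ is known, then querying $F$ with $y+(\kappa\|y\|+1)a$ answers the query $y$ for $F'$. Thus a face reached through a chain of known facets has an LMO that costs one call. We call such a face *available*. Put

$$\ell=\log(d\kappa),\qquad\eta=\frac{6^{-d}}{\kappa d},\qquad r=\frac{(2\kappa d)^{-d}}{d+1},\qquad\rho=\eta r.$$

Call $x\in F$ *deep in $F$* if $(x+\rho B)\cap\operatorname{aff}F\subseteq F$.

**Lemma A.5.** *For an available face $F$, $O(d)$ calls give a point $c_F\in F$ such that $(1-\eta)x+\eta c_F$ is deep in $F$ for every $x\in F$.*

**Proof.** Let $q=\dim F$, and assume $q\ge1$, the other case being trivial. Build a simplex one vertex at a time. At each stage query $\pm u$, for a unit vector $u$ parallel to $F$ and orthogonal to the current simplex. By Lemma A.3, one answer has height at least $1/(2\kappa d)$ over the current simplex.

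The final simplex has volume at least $(2\kappa d)^{-q}/q!$, and its facets have volume at most $1/(q-1)!$. All its heights are therefore at least $(2\kappa d)^{-q}$. Its centroid $c_F$ is the center of a relative ball of radius $r$ in $F$. The claim follows by convexity. ∎

**Lemma A.6.** *Let $F$ be available with $q=\dim F\ge1$, and let $y$ be a unit vector parallel to $F$. With $O(d^2\ell)$ calls one finds the affine hull and inner normal of a facet of $F$ that contains every vertex with $e_y(v)\le2\eta$.*

**Proof.** The procedure is a form of gift wrapping. Let $W$ be the unknown set of these vertices, and let $v_0$ be the LMO answer to $y$. We maintain an affinely independent set of vertices $S\ni v_0$, a unit vector $y$, and a number $\tau$ such that $e_y\le\tau$ on $S\cup W$. Initially $S=\{v_0\}$ and $\tau=2\eta$.

While $|S|<q$, choose a unit vector $u$ parallel to $F$ and orthogonal to both $y$ and $\operatorname{aff}S$. Define

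$$\phi(t)=\max\{e_{y+tu}(v_0),\ e_{y-tu}(v_0)\}.$$

This function is $1$-Lipschitz and costs two calls to evaluate. We have $\phi(0)\le\tau$, and Lemma A.3 gives $\phi(4\kappa d)\ge1>\tau$. Bisection finds $t$ with $\tau<\phi(t)\le2\tau$ in $O(d\ell)$ calls.

Let $y'$ be whichever of $y\pm tu$ attains the maximum, and let $y''$ be the other. Let $w$ be the LMO answer to $y'$. Then $w\notin\operatorname{aff}S$, since otherwise $e_{y'}(v_0)=\langle y,v_0-w\rangle\le\tau$. For $v\in S\cup W$,

$$e_{y'}(v)=e_{y'}(v_0)+2\langle y,v-v_0\rangle-\langle y'',v-v_0\rangle\le2\tau+2\tau+2\tau .$$

Add $w$ to $S$, replace $\tau$ by $6\tau$, and replace $y$ by $y'/\|y'\|$. The invariant persists because $\|y'\|\ge1$.

At the end, $\tau\le6^{q-1}\cdot2\eta<1/(\kappa d)$. By Lemma A.3, $S\cup W$ lies in a facet. Since $|S|=q$, that facet has affine hull exactly $\operatorname{aff}S$. The point $c_F$ determines its inner side. ∎

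**Lemma A.7.** *Let $F$ be available, and let $X\subseteq B\cap\operatorname{aff}F$ be a known nonempty compact convex set. With $O(d^2\ell)$ calls one finds either*

1. *a point of $X$ that is deep in $F$, or*
2. *a facet of $F$, made available, that contains every vertex of $F$ lying in $X$.*

**Proof.** If $F$ is a point, the first outcome holds. Otherwise let

$$Z=(1-\eta)F+\eta c_F-X\subseteq2B.$$

One call gives a linear minimizer over $Z$. After one arbitrary call, let $C_t$ be the cone of vectors parallel to $F$ that are positive on all previous answers. Query $y(C_t)$ from Lemma A.4, obtaining $z_t$.

If $C_t$ becomes empty, then $0$ is a convex combination of answers. This gives a point of $X\cap((1-\eta)F+\eta c_F)$, which is deep.

Stop also if $\langle y(C_t),z_t\rangle\ge-\eta\|y(C_t)\|$. Steps that do not stop are not thin, so there are $O(d^2\ell)$ of them. On stopping, the normalized query $y$ satisfies

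$$\langle y,x\rangle\le(1-\eta)\min_F\langle y,\cdot\rangle+\eta\langle y,c_F\rangle+\eta\le\min_F\langle y,\cdot\rangle+2\eta\qquad(x\in X).$$

Lemma A.6 now gives the second outcome. ∎

### A.6 Exact minimization

For each affine subspace $U$, fix a $(\rho/3)$-net $\mathcal N_U$ of $U\cap B$, of size at most $(7/\rho)^d$. Thus $\log|\mathcal N_U|=O(d^2\ell)$ whenever the net is nonempty.

**Lemma A.8.** *Let $U\subseteq\operatorname{aff}F$, and let $s$ be an affine function that is negative somewhere on $U$. Given a point $x\in U$ that is deep in $F$ and has $s(x)\le0$, one finds $p\in\mathcal N_U\cap F$ with $s(p)<0$, without any calls.*

**Proof.** If $s$ is constant on $U$, take a net point nearest to $x$. Otherwise first move distance $\rho/2$ from $x$ in the direction of steepest descent of $s$ within $U$, and then take a nearest net point. ∎

Let $\mathcal N$ be a known finite set. An *$\mathcal N$-test* takes an affine function $s$ and either accepts it, or rejects it by returning a point $p\in\mathcal N\cap P$ with $s(p)<0$. No consistency between different runs of the test is required.

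**Lemma A.9.** *Using $O(d^2\log(|\mathcal N|+1))$ runs of an $\mathcal N$-test, one finds $\hat x\in P$ and an accepted function $s$ such that $s(x)<0$ whenever $h(x)<h(\hat x)$.*

**Proof.** Define the concave function $g(s)=\inf_x\,(h(x)-s(x))$ on the $(d+1)$-dimensional space of affine functions.

For $S\subseteq\mathcal N$, let $x_S$ minimize $h$ over $\operatorname{conv}(S\cup\{x_0\})$. All constraints are polyhedral, so the optimality conditions give $y\in\partial h(x_S)$ such that $s_S=\langle y,\cdot-x_S\rangle$ is nonnegative on $S$. Moreover, $g(s_S)=h(x_S)$.

Group the functions $s_S$ by the subset of $\mathcal N$ on which they are nonnegative. From each group keep one *candidate* with the largest value of $g$. By the Sauer-Shelah lemma, there are at most $(|\mathcal N|+1)^{d+1}$ candidates.

Repeatedly test a centerpoint $s$ of the surviving candidates. This is a point such that every closed halfspace containing it holds at least a fraction $1/(d+2)$ of them.

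- If $s$ is rejected with $p$, delete all candidates $s'$ with $s'(p)<0$. This includes every candidate in the halfspace $s'(p)\le s(p)$.
- If $s$ is accepted, delete all candidates with $g(s')\le g(s)$. By concavity, $s$ is outside the convex hull of the others. So some closed halfspace containing $s$ holds only deleted candidates.

Each run deletes at least a fraction $1/(d+2)$. No candidate survives the stated number of runs.

Let $S$ be the set of all returned points, and put $\hat x=x_S\in P$. The candidate $s'$ from the group of $s_S$ is nonnegative on $S$, so no rejection deleted it. It was therefore deleted by an accepted $s$ with $g(s)\ge g(s')\ge h(\hat x)$. For every $x$,

$$s(x)\le h(x)-g(s)\le h(x)-h(\hat x).\qquad∎$$

**Proof of Theorem 5.2.** Fix a minimizer $x^*$ and vertices $v_0,\dots,v_d$ whose convex hull contains it. These are used only in the analysis.

We give one algorithm for each bound. Both perform $d(d+1)+1$ rounds, apply Lemma A.9 once per round, and output the best $\hat x$ obtained. Call a round *unsuccessful* if its $\hat x$ is not optimal. In such a round $s(x^*)<0$, and so

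$$s(v_i)<0\quad\text{for some }i.\tag{2}$$

It suffices to show that at most $d(d+1)$ rounds are unsuccessful.

**The polynomial bound.** Maintain a list $\mathcal H$ of hyperplanes, initially empty. A *flat* is a nonempty intersection of members of $\mathcal H$, with $\mathbb R^d$ included. A *span* is the affine hull of a nonempty union of flats. Write $V(v)$ for the smallest flat containing $v$.

During a round, $\mathcal H$ is fixed and $\mathcal N$ is the union of the nets $\mathcal N_U$ over all spans $U$. To test $s$, start with $F_0=P$ and do the following for $j=0,1,\dots$:

1. Let $U_j$ be the affine hull of all flats contained in $\operatorname{aff}F_j$. If there are none, or if $s\ge0$ on $U_j\cap B$, accept.
2. Apply Lemma A.7 to $F_j$ and $X_j=\{x\in U_j\cap B:s(x)\le0\}$.
3. If it returns a deep point, reject using Lemma A.8.
4. Otherwise it returns a facet $F_{j+1}$. Record a hyperplane $H_{j+1}$ with $\operatorname{aff}F_{j+1}=H_{j+1}\cap\operatorname{aff}F_j$, and continue.

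The test ends after at most $d+1$ stages. At the end of the round, add to $\mathcal H$ only the hyperplanes recorded for the function $s$ returned by Lemma A.9.

We claim that this lowers $\dim V(v)$ for *every* vertex $v$ with $s(v)<0$. Consider the run that accepted $s$. Let $j$ be the largest index such that

$$v\in F_j\qquad\text{and}\qquad V(v)\subseteq\operatorname{aff}F_j.$$

The index $j=0$ qualifies. Since $v\in V(v)\subseteq U_j$ and $s(v)<0$, the test did not accept at stage $j$, and $v\in X_j$. The test did not reject either, so it produced a facet $F_{j+1}$ containing $v$. By the maximality of $j$, the hyperplane $H_{j+1}$ contains $v$ but not $V(v)$. This proves the claim.

By (2), every unsuccessful round lowers $\sum_i\dim V(v_i)$. This sum starts at $d(d+1)$ and never increases. So some round is successful.

To count the calls, note that $|\mathcal H|=O(d^3)$. Each flat is an intersection of at most $d$ hyperplanes, and each span is generated by at most $d+1$ flats. There are thus at most $(|\mathcal H|+1)^{d(d+1)}$ spans, and $\log|\mathcal N|=O(d^2\ell)$. A round uses $O(d^4\ell)$ tests, and a test uses $O(d^3\ell)$ calls. The total is $O(d^9\ell^2)$.

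**The bound with a single logarithm.** Maintain a list $\mathcal F$ of available faces, initially $\{P\}$, together with their points $c_F$. Let $\mathcal N$ be the union of the nets $\mathcal N_{\operatorname{aff}F}$ over $F\in\mathcal F$.

To test $s$, find a minimizer $v_F$ of $s$ on each $F\in\mathcal F$. If $s((1-\eta)v_F+\eta c_F)<0$ for some $F$, reject using Lemma A.8. Otherwise accept.

Let $s$ be the function returned by Lemma A.9, and suppose it is negative somewhere on $F\in\mathcal F$. Since $s$ was accepted, its gradient $y$ along $F$ is nonzero. Every vertex $v$ of $F$ with $s(v)<0$ satisfies

$$e_y(v)<-s(v_F)\le\eta\big(s(c_F)-s(v_F)\big)\le\eta\|y\|.$$

Lemma A.6 finds a facet of $F$ containing all such vertices. Add this facet to $\mathcal F$, for each such $F$.

By (2), every unsuccessful round lowers $\sum_i\min\{\dim F:v_i\in F\in\mathcal F\}$, which starts at $d(d+1)$. The list at most doubles in each round, so $|\mathcal F|=2^{O(d^2)}$. A round uses $d^{O(1)}\ell$ tests of $|\mathcal F|$ calls each, and $O(|\mathcal F|d^2\ell)$ further calls. The total is $2^{O(d^2)}\log\kappa$. ∎

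### A.7 Many polytopes

We use Clarkson's algorithm in its form for LP-type problems [Cla95, GW96]. With $k$ constraints and combinatorial dimension $\nu$, it finds an optimal basis using, in expectation, $\nu^{O(1)}k$ violation tests and $\nu^{O(1)}\log(2k)$ solutions of subproblems with $O(\nu^2)$ constraints.

**Proof of Theorem 5.3.** Assign to each subfamily the least norm of a point in its intersection, or $+\infty$ if the intersection is empty. The point of least norm is unique, so this is an LP-type problem. Its combinatorial dimension is at most $n+1$. This follows from Helly's theorem, applied to the polytopes together with the open ball about $0$ whose radius is the optimal value.

A violation test asks whether a known point $z$ lies in $P_i$. Theorem 5.2 with $h(x)=\|x-z\|^2$ decides this exactly.

For a subproblem with $m=O(n^2)$ polytopes, form their product. It has dimension $O(n^3)$ and diameter at most $\sqrt m$. By the product formula of [IMC+25], its vertex-facet distance is at least $1/\kappa$. After scaling it is $\sqrt m\,\kappa$-conditioned, and its LMO costs $m$ calls.

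Apply Theorem 5.2 to the objective (1) on this product. If the minimum is positive, the subfamily has empty intersection. Otherwise we obtain a point of the product on the diagonal $x^1=\dots=x^m$. Starting from that point, apply the theorem again to $\|x\|^2$ plus the indicator function of the diagonal. This gives the point of least norm in the intersection.

Each violation test and each subproblem therefore costs at most $n^{O(1)}\log^2\kappa$ calls. By the second bound of Theorem 5.2, each also costs at most a function of $n$ times $\log\kappa$. Multiplying by Clarkson's bounds proves the theorem. ∎
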